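# The Price of a Tie: Tight Ensemble Sizes for Faithful, Stable and Nearly Complete Feature Rankings

Claude

*Autonomous unpublished manuscript*

## Notation

| Symbol | Meaning |
|---|---|
| $m$, $M$ | Number of features in a collinear group; number of trained models |
| $\varphi_j(f)$, $\mu_j$ | Attribution of feature $j$ in model $f$; its mean over training seeds |
| $X_j$ | DASH consensus $\frac1M\sum_i\varphi_j(f_i)$ |
| $\sigma$, $s$ | Seed noise of one model; $s=\sigma/\sqrt M$ |
| $t$, $\delta$ | Completeness and stability parameters |
| $x_{(i)}$ | The $i$-th smallest coordinate of $x$, said to have rank $i$ |
| $c$, $C$, $m_0$ | Positive constants depending only on $B$ in Assumption 1 |

## Abstract

Caraker, Arnold and Rhoads showed that a ranking of collinear features cannot be faithful, stable and complete. Their remedy is to average attributions over an ensemble and report ties. We determine how much ties can help.

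Two auditors each train $M$ models and must return the same report. The report may not contradict the ensemble average, and it may leave each feature unordered with fewer than $t$ others. For random importances and Gaussian seed noise, we find the optimal $M$ up to constant factors for every $t\le m/2$.

With tied tiers, $M$ scales as $m^4$ for $t=1$, as $m^3\log m$ for $t=2$, and as $m^3/(t\log t)$ for $t\ge3$. General partial orders improve the last rate to $m^3/t^2$. This improvement requires both non-transitive ties and a rule that uses feature names. Ties declared by a fixed-level significance test need order $m^4$ models, as many as a complete ranking.

## Executive Summary

**The question.** How many models make an entire importance report reproducible, if some pairs may be left unordered?

**The answer.** For failure probability $\delta$, the optimal size is $M\asymp\sigma^2\Lambda/\delta^2$, with $\Lambda$ as follows.

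| Faithful rules | $t=1$ | $t=2$ | $3\le t\le m/2$ |
|---|---|---|---|
| Tiered | $m^4$ | $m^3\log m$ | $m^3/(t\log t)$ |
| Neutral | $m^4$ | $m^3\log m$ | $m^3/(t\log t)$ |
| All | $m^4$ | $m^3\log m$ | $m^3/t^2$ |

*Table 1. Each entry has matching upper and lower bounds.*

**The optimal rules.** Large tiers should be cut where the importances are locally sparse. The optimal partial order reports overlapping rank intervals.

## 1. Introduction

Give two auditors the same data and training code. Let each train an ensemble, average its SHAP importances, and publish a ranking with ties. Near-equal features may appear in opposite orders. If the auditors tie such features, they may disagree about where a tie ends.

Caraker, Arnold and Rhoads [1] analyze this averaging procedure, DASH, one pair at a time. A pair with gap $\Delta$ requires order $\sigma^2/\Delta^2$ models. Their design space treats completeness as present or absent, and their stable family ties whole groups. This leaves open what can be achieved between ranking every feature in a group and ranking none.

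**A concrete example.** Suppose a report must locate each of $m$ correlated biomarkers to within a tenth of the list. Typical neighboring gaps have order $1/m$, so the pairwise formula suggests that about $m^2$ models would order the whole list. In fact, reproducing the complete order takes order $m^4$ models. Reproducing tiers of size at most $m/10$ takes order $m^2/\log m$. Reproducing overlapping intervals of that width takes order $m$.

**Contributions.**

1. **A quantitative design space** (Theorem 1). We prove every entry of Table 1, including the logarithms and the dependence on $\delta$.
2. **A separation between tiers and partial orders** (Propositions 5 and 11). Transitive ties cost a factor of order $t/\log t$. Ignoring feature names costs the same factor.
3. **A barrier for significance testing** (Theorem 12). A rule that orders every pair passing the $Z$-test of [1] saves at most a constant factor over a complete ranking.

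Our methods build on the connection between replicability and surface area [2, 3, 4]. The closest earlier work is that of Braverman and Minzer on symmetric tilings [5]. Section 7 identifies what we borrow.

## 2. Setup: Three Quantitative Desiderata

On a fixed dataset, symmetric features need not have equal mean attributions. Symmetry of the population only makes these means exchangeable. We model them as independent draws.

**Assumption 1 (Importances).** The $\mu_j$ are i.i.d. with a density $p\le B$. There is a closed interval $J$ of probability at least $0.99$ on which $p\ge1/B$.

Gaussian, uniform and log-normal laws qualify. Note that $0.99/B\le|J|\le B$.

**Assumption 2 (Seed noise).** We have $\varphi_j(f_i)=\mu_j+\sigma\xi_{ij}$, where the $\xi_{ij}$ are independent standard Gaussians, independent of $\mu$.

This model is consistent with the benchmark in [1]. For Gaussian $p$ of variance $\tau^2$, two ensembles order a pair differently with probability
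$$\frac1\pi\arccos\frac{M}{M+\sigma^2/\tau^2}.$$
Reading the flip rates in [1] this way, the single-model values 16.0%, 16.4% and 18.7% predict 3.4%, 3.5% and 4.0% at $M=25$. The reported values are 3.8%, 3.1% and 3.7%.

A *report* is a strict partial order $\succ$ on the features. A *rule* maps the $M$ attribution vectors to a report, possibly at random. Two *audits* share $\mu$ and otherwise use independent randomness.

**Definition (Faithful).** A rule is faithful if, almost surely, $j\succ k$ implies $X_j>X_k$.

**Definition ($t$-complete).** A report is $t$-complete if every feature is incomparable with at most $t-1$ others.

**Definition (Stable).** A rule is $(t,\delta)$-stable if two audits return the same $t$-complete report with probability at least $1-\delta$. The probability includes the draw of $\mu$.

A rule is *tiered* if it always reports an ordered partition, with ties exactly inside the parts. It is *neutral* if relabeling the input features relabels the distribution of its report in the same way.

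**Standard facts.** For $m$ independent uniform points in $[0,1]$, the span $T=U_{(i+b)}-U_{(i)}$ has the law of $U_{(b)}$, which is $\mathrm{Beta}(b,m+1-b)$ [6]. Hence
$$
\mathbb E\,T^{-2}=\frac{m(m-1)}{(b-1)(b-2)}\le\frac{5m^2}{b^2}\quad(b\ge3),\qquad \Pr[T\le y]\le(my)^2\quad(b=2).\tag{1}
$$
Given the endpoints, the $b-1$ interior points are sorted independent uniform points of that interval.

We also use the birthday bound: $n$ independent draws from any distribution on $q$ cells are distinct with probability at most $\exp(-\binom n2/q)$.

## 3. The Ensemble Size Theorem

### 3.1 Main Result

**Theorem 1 (Price of a tie).** Let $1\le t\le m/2$ and $0<\delta\le1/8$. Fix a row of Table 1, and let $\Lambda$ be its entry for $t$. The least ensemble size $M^*$ admitting a faithful, $(t,\delta)$-stable rule of that class satisfies
$$
c\,\frac{\sigma^2\Lambda}{\delta^2}\ \le\ M^*\ \le\ \Big\lceil C\,\frac{\sigma^2\Lambda}{\delta^2}\Big\rceil .
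$$
The upper bounds are attained by deterministic functions of $X$ that are almost surely $t$-complete. One rule, both tiered and neutral, attains the first two rows.

Section 4 proves the lower bounds and Section 5 the upper bounds.

### 3.2 From Stability to Surface Area

Fix a faithful, $(t,\delta)$-stable rule with $\delta\le1/8$. For each $t$-complete report $R$ and each $\mu\in\mathbb R^m$, let $P_R(\mu)$ be the probability that an audit returns $R$. Define
$$
A_R=\{P_R>1/2\},\qquad g_R=\min\{1,(4P_R-2)_+\},\qquad g=\sum_Rg_R .
$$

**Lemma 2 (Confidence regions).** The sets $A_R$ are open and disjoint. The functions $g_R$ and $g$ are Lipschitz, with $|\nabla g|=\sum_R|\nabla g_R|$ almost everywhere. Moreover:

(a) $M\ge\sigma^2(\mathbb E|\nabla g|)^2/(64\delta^2)$.

(b) $\mathbb E[g\mathbf 1_{\mathcal G}]\ge1/4$ for every event $\mathcal G$ of probability at least $3/4$.

(c) If $\mu\in A_R$ and $R$ asserts $j\succ k$, then $\mu_j>\mu_k$.

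(d) Suppose the rule is tiered or neutral, and $A_R\neq\emptyset$. Then the features can be partitioned into classes of size at most $t$ so that, for every $\mu\in A_R$, equal coordinates belong to the same class.

*Proof.* The laws of the data at $\mu$ and $\mu'$ have total variation distance
$$2\Phi\big(|\mu-\mu'|/(2s)\big)-1\le|\mu-\mu'|/(2s),$$
where $\Phi$ is the normal distribution function. So every $P_R$, and also $h=\max_RP_R$, is $1/(2s)$-Lipschitz. At most one $P_R$ exceeds $1/2$ at any point. This gives the opening claims and shows that $g=\min\{1,(4h-2)_+\}$ is $(2/s)$-Lipschitz.

**Parts (a) and (b).** Stability gives $1-\delta\le\mathbb E\sum_RP_R^2\le\mathbb Eh$. By Markov's inequality,
$$\Pr[g<1]=\Pr[h<3/4]\le4\delta\le1/2,$$
which proves (b). The gradient of $g$ vanishes almost everywhere on $\{g=1\}$. Hence $\mathbb E|\nabla g|\le8\delta/s$, which is (a).

**Part (c).** If $\mu_j\le\mu_k$, faithfulness gives $P_R(\mu)\le\Pr[X_j>X_k\mid\mu]\le1/2$.

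**Part (d).** For a tiered rule, take the tiers and apply (c). For a neutral rule, call $j$ and $k$ equivalent if exchanging them preserves $R$. This relation is transitive because $(jl)=(jk)(kl)(jk)$. Equivalent features are incomparable, so classes have size at most $t$. If $\mu\in A_R$ and $\mu_j=\mu_k$, then $P_{(jk)R}(\mu)=P_R(\mu)>1/2$. Therefore $(jk)R=R$. ∎

**Remark.** The lower bounds use faithfulness only through (c). They therefore also cover rules faithful to the featurewise median or trimmed mean. They cover simultaneous confidence procedures too: (c) holds if, at every $\mu$, all assertions are correct with probability at least $1/2$.

### 3.3 Slicing

The next lemma is a conditional form of the projection argument for foams (compare [7]).

**Lemma 3 (Slicing).** Let $G\ge0$ be Lipschitz. Suppose that, given a $\sigma$-field $\mathcal F$, the vector $\mu$ ranges over a product of segments or circles in mutually orthogonal subspaces. Suppose its positions on them are independent, and the $e$-th has arc-length density at least $1/(\beta L_e)$, where $L_e$ is the length of that curve.

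A *fiber* is the closed segment or circle obtained by varying one position. If $G$ has a zero on every fiber, then
$$
\mathbb E\big[|\nabla G|\,\big|\,\mathcal F\big]\ \ge\ \frac1\beta\Big(\sum_eL_e^{-2}\Big)^{1/2}\,\mathbb E[G\mid\mathcal F].
$$

*Proof.* Let $\partial_e$ be the arc-length derivative along the $e$-th curve. On each such fiber, $\max G\le\int|\partial_eG|$. The density bound gives
$$\mathbb E[G\mid\mathcal F]\le\beta L_e\,\mathbb E\big[|\partial_eG|\,\big|\,\mathcal F\big].$$
Almost surely $G$ is differentiable at $\mu$, and then $|\nabla G|^2\ge\sum_e|\partial_eG|^2$. Apply Jensen's inequality to the Euclidean norm. ∎

The curves may depend on $\mathcal F$. The conclusion holds on any $\mathcal F$-measurable event where the hypotheses hold.

## 4. Lower Bounds by Report Class

By Lemma 2(a), it suffices to show $\mathbb E|\nabla g|\ge c\sqrt\Lambda$.

### 4.1 Arbitrary Partial Orders

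**Proposition 4.** For $1\le t\le m/2$, we have $\mathbb E|\nabla g|\ge c\,m^{3/2}/t$.

*Proof.* **Step 1: Match comparable features.** Fix $R$ and a linear extension of it. Take $\lfloor m/(2t)\rfloor\ge m/(4t)$ disjoint blocks of $2t$ consecutive features. In each block choose a maximal matching of comparable pairs. The unmatched features of a block are pairwise incomparable, so there are at most $t$ of them. We obtain at least $m/8$ disjoint pairs $j\succ k$.

**Step 2: Slice.** Put $L=128Bt/m$. Call a matched pair *active* if $\mu_k\in J$ and $\mu_j\in J\cap[\mu_k,\mu_k+L]$. Let $K_R$ count the active pairs.

Condition on the set of active pairs and on all coordinates except their upper members. Those members are independent on segments of length at most $L$, with densities varying by a factor of at most $B^2$. By Lemma 2(c), $g_R$ vanishes at the left end of every fiber. Lemma 3 gives
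$$
\mathbb E|\nabla g_R|\ge B^{-2}L^{-1}\,\mathbb E\big[g_R\sqrt{K_R}\big].
$$

**Step 3: Count.** Let $\mathcal G$ be the event that at most $m/16$ coordinates lie outside $J$. Markov's inequality gives $\Pr[\mathcal G]\ge3/4$.

On $A_R$, the sorted order of $\mu$ is a linear extension of $R$. A feature's positions in two linear extensions differ by at most $t-1$. Matched features are therefore fewer than $4t$ ranks apart, so each point of $J$ lies in at most $4t$ of the intervals $[\mu_k,\mu_j)$.

The intervals contained in $J$ thus have total length at most $4tB$, and at most $m/32$ of them are longer than $L$. On $A_R\cap\mathcal G$,
$$K_R\ge m/8-m/16-m/32=m/32.$$
Sum over $R$ and apply Lemma 2(b). ∎

Proposition 4 proves every lower bound when $m$ is bounded. For the rest of this section, assume $m\ge m_0$.

### 4.2 Tiered or Neutral Rules

A tiered report must separate about $m/t$ pairs of adjacent features. The rule chooses these pairs after seeing the data, so it can favor wide gaps. We handle this freedom by slicing separately for each choice.

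**Proposition 5.** For a tiered or neutral rule and $2\le t\le m/2$, we have $\mathbb E|\nabla g|\ge c\sqrt{m^3/(t\log t)}$.

*Proof.* **Step 1: Decompose by cuts.** For $\mu\in A_R$, let $S(\mu)$ be the set of ranks $i$ such that the features of ranks $i$ and $i+1$ lie in different classes of Lemma 2(d). Equal coordinates share a class, so $S(\mu)$ is well defined and locally constant. Any $t$ consecutive indices in $\{1,\dots,m-1\}$ include an element of $S(\mu)$.

The set $\{g>0\}$ is the disjoint union of the open sets $O_S=\{\mu:g(\mu)>0,\ S(\mu)=S\}$. Since $g$ vanishes on their boundaries, each $g_S=g\mathbf 1_{O_S}$ is Lipschitz, and $|\nabla g|=\sum_S|\nabla g_S|$ almost everywhere. Also,
$$
g_S(\mu)=0\quad\text{whenever }\mu_{(i)}=\mu_{(i+1)}\text{ for some }i\in S.\tag{2}
$$

**Step 2: Choose separated cuts.** Fix $S$ with $O_S\ne\emptyset$. The range $[m/8,7m/8]$ contains at least $\lfloor m/(2t)\rfloor$ disjoint runs of $t$ consecutive indices. Choose an element of $S$ from every other run. This gives $S'\subseteq S$ with $|S'|\ge m/(8t)$, whose elements are at least $t+1$ apart.

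Let $k=\lceil\log t\rceil\le t$. Define the *window* at $i$ to be $[\mu_{(i)},\mu_{(i+k+1)}]$, and let $L_i$ be its length. The windows at $S'$ have disjoint interiors.

**Step 3: Slice.** For each $i\in S'$, condition on the set of features occupying ranks $i+1,\dots,i+k$, but not on their order. Condition also on the values of all other features. The free coordinates are then independent, each with density $p$ restricted to its window.

Moving a free coordinate to the left end of its window makes $g_S$ vanish, by (2). Let $\mathcal W_S$ be the event that all windows at $S'$ lie in $J$. Lemma 3 gives
$$
\mathbb E|\nabla g_S|\ge B^{-2}\,\mathbb E\Big[g_S\mathbf 1_{\mathcal W_S}\Big(k\sum_{i\in S'}L_i^{-2}\Big)^{1/2}\Big].\tag{3}
$$

**Step 4: Find one good event for all $S$.** With probability at least $7/8$, fewer than $m/32$ coordinates lie outside $J$. For large $m$ this implies every $\mathcal W_S$.

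Call a window *long* if its $p$-measure exceeds $64k/m$. This measure has the law of $U_{(k+1)}$. By Chernoff's bound, a given window is long with probability at most
$$
\Pr[\mathrm{Bin}(m,64k/m)\le k]\le e^{-8k}\le t^{-8}\le\frac1{128t}.
$$
By Markov's inequality, with probability at least $7/8$ there are at most $m/(16t)$ long windows in total.

Let $\mathcal G$ be the intersection of these two events. On $\mathcal G$, for every $S$, at least $m/(16t)$ indices of $S'$ satisfy $L_i\le64Bk/m$. Hence
$$k\sum_{i\in S'}L_i^{-2}\ge\frac{c\,m^3}{tk}.$$
Sum (3) over $S$ and apply Lemma 2(b). ∎

### 4.3 Complete Rankings

**Proposition 6.** For $t=1$, we have $\mathbb E|\nabla g|\ge cm^2$.

*Proof.* Divide $J$ into $\lceil m^2/100\rceil$ equal cells. With probability at least $0.98$, at least $m/2$ coordinates lie in $J$. By the birthday bound, some cell contains two coordinates with probability at least $3/4$.

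Condition on the assignment of features to cells, choose the first colliding pair, and condition on every coordinate except one member of that pair. By Lemma 2(c), $g$ vanishes when the two members are equal. Apply Lemma 3 to this segment, of length at most $C/m^2$, and then Lemma 2(b). ∎

### 4.4 Ties of Size Two

A rule with $t=2$ can tie a close pair but not a close triple. Triples contribute equally at each of about $\log m$ distance scales.

**Proposition 7.** For $t=2$, we have $\mathbb E|\nabla g|\ge c\sqrt{m^3\log m}$.

*Proof.* **Step 1: Rotate triples.** Divide $J$ into $m$ cells of length $\ell=|J|/m$. For a cell containing exactly three features, write their values as $z(1,1,1)+v$ with $v\perp(1,1,1)$, and put $r=|v|$. Call the cell *active* if it contains $[z-r,z+r]$.

Rotating $v$ in its plane traces a circle of length $2\pi r$. For an active cell, all three values stay in the cell, and the cell stays active. Each pair of values coincides somewhere on the circle.

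If $g$ were positive on the whole circle, connectedness would place the circle in one $A_R$. Lemma 2(c) would then make all three features pairwise incomparable, contradicting $t=2$. So $g$ has a zero on the circle.

Condition on the assignment to cells, the set of active cells, their values $(z,r)$, and all other coordinates. The angles are independent, with densities varying by a factor of at most $B^6$. Lemma 3 gives
$$
\mathbb E|\nabla g|\ge c\,\mathbb E\Big[g\Big(\sum_{\text{active }e}r_e^{-2}\Big)^{1/2}\Big].\tag{4}
$$

**Step 2: Sum over scales.** Each cell has probability between $c/m$ and $C/m$. The number $N$ of cells with exactly three features therefore has mean at least $cm$. Moving one feature changes $N$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}N\le2m$. Thus $N\ge cm$ with probability $1-o(1)$.

Given the assignment to cells, the triples are independent, each with density at least $B^{-6}\ell^{-3}$. A cell is active if $z$ is in its middle half and $r<\ell/4$. Computing the volume of this cylinder gives
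$$\Pr[\text{active},\ r\le y]\ge c(y/\ell)^2\qquad(0<y<\ell/4).$$

Put $W_e=\min\{\ell^2/r_e^2,\sqrt m\}\,\mathbf 1[e\text{ active}]$. Then $\Pr[W_e\ge w]\ge c/w$ for $16<w\le\sqrt m$, so $\mathbb EW_e\ge c\log m$. Also $\operatorname{Var}W_e\le\sqrt m\,\mathbb EW_e$.

By Chebyshev's inequality, $\sum_eW_e\ge cm\log m$ with probability $1-o(1)$. On this event, the sum in (4) is at least $cm^3\log m$. Apply Lemma 2(b). ∎

## 5. Resolution: Rules That Attain the Bounds

For $t=1$, sort $X$. Two audits can disagree on a pair only if $|\mu_j-\mu_k|$ is at most the size of one audit's error in that difference. Since $p\le B$, this has probability at most $Cs$. A union bound gives failure probability at most $Cm^2s$, as required.

### 5.1 Rounding

For larger $t$, we choose a random plan whose law varies slowly with $X$, and couple the two auditors' plans. The coupling is correlated sampling [8], used as in [4, 9]. The interpolation in the proof is due to Maurey and Pisier [10].

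Let $\mathcal X$ be the set of $x\in\mathbb R^m$ with no three coordinates equal. A *scheme* consists of probability densities $q_x$ on a space of plans $(\Omega,\nu)$, together with reports $R(x,\omega)$, for $x\in\mathcal X$. For each $\omega$ we require that:

- $\sqrt{q_x(\omega)}$ is locally Lipschitz in $x$;
- $R(x,\omega)$ is locally constant in $x$ wherever $q_x(\omega)>0$.

The *information* of the scheme is
$$I(x)=\int\big|\nabla_x\sqrt{q_x(\omega)}\big|^2\,d\nu(\omega).$$
For the product densities below, information adds over factors. The cross terms vanish because each factor integrates to one.

**Lemma 8 (Rounding).** For every scheme there is a deterministic choice $\omega(x)$, depending only on $q_x$, such that $q_X(\omega(X))>0$ almost surely. Two audits using $R(X,\omega(X))$ disagree with probability at most $3s\,\mathbb E\sqrt{I(X)}$.

*Proof.* **Step 1: Couple.** Draw a Poisson process of points $(\omega,u,\tau)$ with intensity $\nu\times du\times d\tau$ on $\Omega\times\mathbb R_+^2$. Let $\omega(x)$ come from the point of least $\tau$ among those with $u<q_x(\omega)$. Define
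$$
D(x,x')=1-\int\min(q_x,q_{x'})\,\mathbf 1[R(x,\omega)=R(x',\omega)]\,d\nu .
$$
The union of the regions under $q_x$ and $q_{x'}$ has measure at most $1+D$, and its earliest point is uniform on it. The two reports agree if this point lies under both densities and yields the same report at $x$ and $x'$. That region has measure $1-D$. So the reports differ with probability at most $2D$.

**Step 2: Interpolate.** Write the two consensus vectors as $X=\mu+sZ$ and $X'=\mu+sZ'$. Join them by
$$X_\alpha=\mu+s(Z\cos\alpha+Z'\sin\alpha),\qquad0\le\alpha\le\pi/2.$$
This path almost surely stays in $\mathcal X$, because the excluded subspaces have codimension two and $\mu$ has a density.

For each $\omega$, the quantity $q_X+q_{X'}-2\min(q_X,q_{X'})\mathbf 1[\text{reports agree}]$ is at most the total variation of $\alpha\mapsto q_{X_\alpha}(\omega)$. Indeed, if both endpoint densities are positive and the reports differ, the density must vanish somewhere between them.

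The velocity of the path is $N(0,s^2\mathrm{Id})$ and independent of $X_\alpha$, which has the law of $X$. Therefore
$$
2\,\mathbb ED\le\frac\pi2\sqrt{\frac2\pi}\;s\;\mathbb E\int|\nabla q_X|\,d\nu\le\sqrt{2\pi}\,s\,\mathbb E\sqrt{I(X)},
$$
where the last step is Cauchy–Schwarz. By Fubini's theorem, some realization of the process defines $\omega(X)$ almost surely and does at least as well as the average. Fix it. ∎

It now suffices to construct schemes with $\mathbb E\sqrt I\le C\sqrt\Lambda$ whose reports are faithful and $t$-complete whenever $q_x(\omega)>0$. In the next two schemes, $q_x$ depends only on the sorted values, so the resulting rules are neutral.

The $X_j$ are i.i.d. with density at most $B$. Their distribution function $\Psi$ is strictly increasing and $B$-Lipschitz. Thus the bounds in (1) also hold for spans of $X$, up to constants.

### 5.2 Small Tiers

**Proposition 9.** There are tiered schemes with $\mathbb E\sqrt I\le C\sqrt{m^3\log m}$ for $t=2$, and $\mathbb E\sqrt I\le Cm^{3/2}$ for $t=3$.

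*Proof.* Let $G_i=x_{(i+1)}-x_{(i)}$. A *run* is a set of $t$ consecutive gaps. Let $H_i$ be the minimum, over runs containing gap $i$, of the largest gap in the run. On $\mathcal X$ we have $H_i>0$ and $G_i\le H_i$.

Cut the gaps independently, with probabilities $\sin^2a_i$, where $a_i=\pi G_i/(2H_i)$. Report the resulting tiers. A zero gap is never cut, so this is a scheme. The largest gap of any run has $G_i=H_i$ and is always cut. Hence tiers have size at most $t$.

Let $T_e$ be the total length of run $e$. Each $H_i$ is at least $T_e/t$ for some run containing $i$. Therefore
$$
I=\sum_i|\nabla a_i|^2\le C\sum_iH_i^{-2}\le C\sum_eT_e^{-2}.
$$
For $t=3$, (1) gives $\mathbb EI\le Cm^3$.

For $t=2$, put $V_e=1/(BmT_e)$. By (1), $\Pr[V_e>v]\le v^{-2}$. Thus $\mathbb E\min(V_e^2,m)\le1+\log m$ and $\mathbb E(V_e-\sqrt m)_+\le m^{-1/2}$. The triangle inequality gives
$$\mathbb E\Big(\sum_eV_e^2\Big)^{1/2}\le\sqrt{m(1+\log m)}+\sqrt m,$$
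which proves the claim. ∎

The scheme for $t=3$ also serves for $t=4$.

### 5.3 Large Tiers

For $b\ge3$, call the ranks $1,1+b,1+2b,\dots$ *knots*. A *block* is the stretch between consecutive knots. We place one cut in each block, favoring locations with few features nearby. The idea of a smooth score that avoids all coordinates comes from Braverman and Minzer [5].

**Proposition 10.** For $5\le t\le m/2$, there is a tiered scheme with $\mathbb EI\le Cm^3/(t\log t)$.

*Proof.* **Step 1: The scheme.** Put $b=\lceil t/2\rceil$, $n=b-1\ge2$ and $\ell=(\log n)/(32n)$. Replace each $x_j$ by $\Psi(x_j)$.

In a block of span $T$, rescale the two knot values to $0$ and $1$, and let $v_1,\dots,v_n$ be the interior values. Let $\nu$ be the uniform probability measure on $[1/4,3/4]$. Define
$$
\chi(y)=\min(1,|y|/\ell),\qquad F(z)=\prod_{j=1}^n\chi(v_j-z),\qquad\mathcal Z=\int F^2\,d\nu .
$$
Cut at a point $z$ with density $F^2/\mathcal Z$, independently across blocks. The density vanishes when a feature lies on the cut, so the report is locally constant where the density is positive. Each tier has at most $2b-1\le t$ features.

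Since $\int_{\mathbb R}\log\chi^2=-4\ell$ and $\nu$ has density $2$, Jensen's inequality gives
$$
\mathcal Z\ge e^{-8n\ell}=n^{-1/4}\quad\text{for every }v.\tag{5}
$$
In particular, $F/\sqrt{\mathcal Z}$ is locally Lipschitz on $\mathcal X$.

**Step 2: Information of one block.** Write $F_j=\partial F/\partial v_j$ and
$$
\mathcal N=\int\Big[\sum_jF_j^2+\Big(\sum_jv_jF_j\Big)^2+\Big(\sum_j(1-v_j)F_j\Big)^2\Big]d\nu .
$$
The last two terms account for moving the knots. Any derivative of $F/\|F\|$ in $L^2(\nu)$ is an orthogonal projection of the corresponding derivative of $F$, divided by $\|F\|$. Hence the block's information is at most
$$\frac{B^2\,\mathcal N}{T^2\,\mathcal Z}.$$
The quantities $\mathcal N$ and $\mathcal Z$ are symmetric in the $v_j$. We may therefore treat the $v_j$ as independent uniform variables, independent of $T$.

**Step 3: The numerator.** For fixed $z$ and uniform $v$, with $\chi$ evaluated at $v-z$,
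$$
\mathbb E\chi^2=\lambda:=1-\frac{4\ell}3,\qquad\mathbb E\chi'^2=\frac2\ell,\qquad\mathbb E[v\chi\chi']=-\mathbb E[(1-v)\chi\chi']=\frac{2\ell}3 .
$$
Expanding the squares gives
$$
\mathbb E\mathcal N\le\frac{4n}\ell\lambda^{n-1}+n^2\ell^2\lambda^{n-2}\le C\lambda^n\frac n\ell .
$$
For every $v$ we also have $\int F_j^2\,d\nu\le4/\ell$. By Cauchy–Schwarz, $\mathcal N\le12n^2/\ell$.

**Step 4: The denominator.** We have $\mathbb E\mathcal Z=\lambda^n$, which is at least $n^{-1/4}$ by (5). Moving one $v_j$ changes $\mathcal Z$ by at most $8\ell$. McDiarmid's inequality gives
$$
\Pr[\mathcal Z<\lambda^n/2]\le\exp\Big(-\frac{\lambda^{2n}}{128n\ell^2}\Big)\le\exp\Big(-\frac{8\sqrt n}{\log^2n}\Big)\le Cn^{-2}.
$$
Splitting according to this event,
$$
\mathbb E\frac{\mathcal N}{\mathcal Z}\le\frac{2\,\mathbb E\mathcal N}{\lambda^n}+Cn^{-2}\cdot\frac{12n^{9/4}}\ell\le\frac{Cn}\ell\le\frac{Cn^2}{\log n}.
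$$
By (1), each block has expected information at most $Cm^2/\log n$. There are at most $m/b$ blocks, and $\log n\ge c\log t$. ∎

### 5.4 Overlapping Rank Intervals

A partial order need not separate any two adjacent features. This lets it escape Proposition 5.

**Proposition 11.** For $3\le t\le m/2$, there is a scheme with $\mathbb EI\le Cm^3/t^2$.

*Proof.* For $t<48$, use the $t=3$ scheme of Proposition 9. Otherwise put $b=\lfloor t/16\rfloor\ge3$.

Let $\rho_x$ be the piecewise linear function with $\rho_x(x_{(i)})=i$ at every knot $i$, extended as a constant beyond the extreme knots. The *smoothed rank* $\tilde r_j=\rho_x(x_j)$ is locally Lipschitz on $\mathcal X$. It lies within $b$ of the true rank $r_j$.

The plan is a vector $y\in\mathbb R^m$ with independent coordinates. Coordinate $y_j$ has the density used for spherical cubes [4]:
$$
\frac1b\cos^2\frac{\pi(y_j-\tilde r_j)}{2b}\qquad\text{on }|y_j-\tilde r_j|<b .
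$$
Thus $r_j\in(y_j-2b,y_j+2b)$. Report $j\succ k$ exactly when $y_j-y_k\ge4b$.

This is a faithful partial order depending only on the plan. Incomparable features satisfy $|r_j-r_k|<8b$. Each feature is therefore incomparable with at most $16b-2<t$ others.

For a feature inside a block of span $T_e$, we have $|\nabla\tilde r_j|^2\le2b^2/T_e^2$. For all other features this gradient is zero almost everywhere. Hence
$$
I=\frac{\pi^2}{4b^2}\sum_j|\nabla\tilde r_j|^2\le Cb\sum_eT_e^{-2}.
$$
By (1), $\mathbb EI\le Cm^3/b^2$. ∎

The plan $y$ is indexed by feature names, so this rule is not neutral. Lemma 8 and Propositions 9–11 complete the proof of Theorem 1. ∎

## 6. Extension: Ties from the Z-Test

The diagnostic of [1] accepts the order $j\succ k$ when $X_j-X_k>z\hat\sigma_{jk}/\sqrt M$. Here $\hat\sigma_{jk}^2$ is the sample variance of the attribution differences, and $z=1.96$.

**Theorem 12 (Significance barrier).** Fix $z>0$, and allow $c$ and $m_0$ to depend on $z$. Let $m\ge m_0$ and $M\ge2$. Suppose a rule asserts every order accepted by the test, and two audits agree with probability at least $1-\delta\ge7/8$. Then
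$$M\ge c\,\sigma^2m^4/\delta^2.$$

*Proof.* Put $Y=(X+X')/2$ and $W=(X-X')/2$. Under Gaussian noise, $Y$, $W$ and the two audits' arrays of sample variances are mutually independent.

**Step 1: A close pair.** Consider any $n\ge2$ features. Each $Y_j$ lies in $J+[-s,s]$ with probability at least $1/2$. With probability at least $1/4$, at least $\max(2,n/2)$ of them lie there. This interval is covered by at most $B/s+3$ cells of length $s$. By the birthday bound, some pair has $|Y_j-Y_k|\le s$ with probability at least $c\min(1,n^2s)$.

**Step 2: Opposite assertions.** Choose such a pair using $Y$ alone. Since $W_j-W_k\sim N(0,s^2)$, it exceeds $(2z+1)s$ with constant probability. Since $\mathbb E\hat\sigma_{jk}^2=2\sigma^2$, each audit has $\hat\sigma_{jk}/\sqrt M\le2s$ with probability at least $1/2$.

When these events all occur, the first audit asserts $j\succ k$ and the second asserts $k\succ j$. So any $n$ features produce a conflict with probability at least $c_1\min(1,n^2s)$, for a constant $c_1\in(0,1)$.

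**Step 3: Independent groups.** Take $Q=\lceil1/c_1\rceil$ disjoint groups of $n=\lfloor m/Q\rfloor\ge2$ features. Their conflict events are independent. If $n^2s\ge1$, the audits disagree with probability at least $1-1/e$, a contradiction. Hence $\delta\ge c_1n^2s\ge cm^2s$. ∎

The test's threshold shrinks at the same rate as the noise. Pairs that are close at the noise scale therefore remain ambiguous for every $M$.

## 7. Related Work

**Stability of feature rankings.** Caraker, Arnold and Rhoads [1] supply the three desiderata, the ensemble method and the pairwise sample bounds. Theorem 1 refines their family of partial rankings according to how much is ranked and how ties are represented. Laberge et al. [11] propose partial orders as a consensus over a Rashomon set. Our separation gives a sample-complexity reason to use them.

Liang et al. [12] stabilize rankings against deletion of one observation by returning sets of candidates. Sun and Melikechi [13] bound the reproducibility of feature selection across independent datasets, using a featurewise index. We require equality of entire reports.

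**Noisy sorting.** Jeong, Dytso and Cardone [14] analyze recovery of a complete order under small Gaussian noise. The column $t=1$ reflects the same small-spacing effect, and we include it as a baseline.

**Replicability and foams.** Our stability notion is an average-case version of replicability [2]. Hopkins et al. [3] relate replicable estimation to tilings of small surface area, and Lemma 2 follows that principle. The rate $m^3/t^2$ is the rank analogue of the $m/\varepsilon^2$ cost of rounding $m$ coordinates by spherical cubes [4], at $\varepsilon=t/m$. Aamand et al. [15] show that label invariance is free for replicable testing of symmetric properties. For rankings, neutrality costs a factor of order $t/\log t$.

**Symmetric tilings.** Braverman and Minzer [5] prove that a permutation-symmetric tile for $\mathbb Z^n$ has optimal surface area $\Theta(n/\sqrt{\log n})$. Their problem amounts to choosing one cut among $n$ points, and it parallels our case $t\asymp m$. We borrow their observation that coinciding coordinates obstruct a cut, along with their use of an avoidance score.

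Our problem has about $m/t$ cuts, chosen jointly. Proposition 5 handles them by conditioning on order statistics, whereas their lower bound uses an energy function. To our knowledge, the tight tier bound for all $t$, the additional logarithm at $t=2$, and the separation from partial orders are new.

## 8. Discussion

**What the bounds say about DASH.** Every optimal rule above is a function of the ensemble mean. Under our assumptions, other uses of the individual models can therefore improve only the constants. The form of the report can change the required ensemble size by a polynomial factor in $m$.

**Limitations.** Exact agreement is demanding, and a small fraction of flipped pairs can be achieved with far fewer models. We assume independent importances and independent Gaussian noise of equal variance. The large-tier rule uses the distribution function $\Psi$. The constants are not optimized, so the theorem gives scaling laws rather than numerical ensemble recommendations.

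**Computational cost.** Lemma 8 samples all cuts or intervals jointly, and we do not give an efficient implementation. Applying it separately to each block of Proposition 10 requires only one-dimensional sampling. A union bound then gives $\Lambda=m^4/(t^2\log t)$, which is optimal when $t\asymp m$.

**Open problems.** Can polynomial-time rules attain Table 1 for every $t$? What replaces the table when seed noise has a general covariance across features?

## References

1. D. Caraker, B. Arnold, D. Rhoads. The Attribution Impossibility: No Feature Ranking Is Faithful, Stable, and Complete Under Collinearity. arXiv:2605.21492, 2026.
2. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
3. M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
4. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
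5. M. Braverman, D. Minzer. Optimal tiling of the Euclidean space using symmetric bodies. arXiv:2011.04071, 2020.
6. H. A. David, H. N. Nagaraja. *Order Statistics*, 3rd ed. Wiley, 2003.
7. U. Feige, G. Kindler, R. O'Donnell. Understanding parallel repetition requires understanding foams. CCC, 2007.
8. T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC, 2007.
9. R. Raz. A counterexample to strong parallel repetition. FOCS, 2008.
10. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
11. G. Laberge, Y. Pequignot, A. Mathieu, F. Khomh, M. Marchand. Partial order in chaos: consensus on feature attributions in the Rashomon set. JMLR, 2023.
12. R. Liang, J. A. Soloff, R. F. Barber, R. Willett. Assumption-free stability for ranking problems. Preprint, 2025.
13. Q. Sun, O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026.
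14. M. Jeong, A. Dytso, M. Cardone. Retrieving data permutations from noisy observations: high and low noise asymptotics. arXiv:2105.03015, 2021.
15. A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842, 2025.
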